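# Contender-Weighted QMIX: The Sharp Threshold for Recovering an Optimal Joint Action by Monotonic Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted QMIX obtains decentralised policies by projecting a joint action value function onto the monotonic functions, with a small weight $\alpha$ on unimportant joint actions. Its main theorem asserts that two particular weightings recover the optimal joint action once $\alpha$ is small enough. Extending a recent example of Tao et al., we show that both can instead return the *worst* joint action for every $\alpha$. We then introduce a weighting that recovers an optimal action for every value function, over a larger range of $\alpha$ than was originally claimed. No weighting can do substantially better. For $n$ agents with $m$ actions each, action gap $\Delta$ and remaining values spread over a range $\rho\ge\Delta$, the largest usable $\alpha$ is

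$$(1+o(1))\,\frac{\Delta^2}{\rho^2\,m^n\,p(1-p)},\qquad p=\max\{\tfrac12,(1-\tfrac1m)^n\},$$

as $m\to\infty$, uniformly in $n$. This expression is within a factor of 4 for all $m,n\ge2$. We also give a guarantee that needs no action gap, and a second weighting that is fixed before projecting. Finally, we prove that the coupled updates of the critic and the projection converge to $Q^*$, under a condition on $\alpha$ that is optimal up to an absolute constant.

## 1 Introduction

In cooperative multi-agent reinforcement learning (MARL), a team is often trained centrally although each agent must later act alone. QMIX [1] supports this by writing the team's value as a monotonic function of per-agent utilities, so that individually greedy choices maximise the learned joint value. When the true values are not monotonic, their best monotonic fit can have a poor greedy action.

Rashid, Farquhar, Peng and Whiteson [2] proposed to correct this by weighting the fit. Their Theorems 1 and 2 state that two weightings with values in $\{\alpha,1\}$ preserve the argmax of any $Q$. Their argument takes

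$$\alpha<\frac{\Delta^2}{D^2m^n},\tag{1}$$

where $\Delta$ is the action gap and $D$ bounds the range of $Q$. Tao et al. [3] recently gave a game in which the first weighting loses the optimum for every $\alpha$. Later recovery guarantees change the regression targets [3, 4] or set $\alpha=0$ [5]. We ask which positive weightings have the recovery property, and how unequal their weights must be.

We first show that the failure extends to the second weighting of [2], and to every fixed weighting that favours better joint actions. The projection can fit the optimum accurately while cheaply ranking a bad action above it.

Our main result, Theorem 1, concerns a weighting that charges for this. It gives full weight to each joint action whose target *or estimate* exceeds the target of the greedy action. We prove exact recovery throughout the range (1) and beyond, gaining a factor of order $m/n$ when actions outnumber agents. The projection is then the best unweighted monotonic fit among those with an optimal greedy action. Theorem 3 gives a matching bound for every weighting, including the leading constant as $m\to\infty$.

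Theorem 2 obtains recovery with weights that do not depend on the fit. Corollaries 1 and 3 extend the guarantee and its optimality to sequential problems.

## 2 Background

We use the idealised tabular setting of [2]: a finite, fully observable multi-agent MDP with discount $\gamma\in[0,1)$, in which projections are solved exactly. There are $n\ge2$ agents, each with an action set $U$ of size $m\ge2$, and $N=m^n$ joint actions. Rewards lie in $[r_{\min},r_{\max}]$, and $D=(r_{\max}-r_{\min})/(1-\gamma)$.

Projections treat states separately, so we usually omit the state. For a nonconstant $Q:U^n\to\mathbb R$, define:

- $M=\max Q$;
- the *gap* $\Delta=M-\max\{Q(\mathbf u):Q(\mathbf u)<M\}$;
- the *spread* $\rho$, the range of the entries left after deleting one optimal entry.

The spread is at most the range of $Q$. We write $\|Q-q\|^2=\sum_{\mathbf u}(Q(\mathbf u)-q(\mathbf u))^2$.

### 2.1 QMIX

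The class $\mathcal Q^{mix}$ consists of the functions $q(\mathbf u)=f(Q_1(u_1),\dots,Q_n(u_n))$ with $\partial f/\partial Q_a\ge0$. The agents execute a *greedy action* $\hat{\mathbf u}$ with $\hat u_a\in\arg\max Q_a$. We call such a pair $(q,\hat{\mathbf u})$ a *candidate*. The greedy action maximises $q$, but a maximiser of $q$ need not be greedy.

Equivalently, $(q,\hat{\mathbf u})$ is a candidate if there are total orders $\succeq_a$ on $U$, with top elements $\hat u_a$, such that $q$ is nondecreasing in their product order $\succeq$. To obtain the orders, sort the utilities and break ties in favour of $\hat u_a$. Conversely, use ranks as utilities, extend the table to $\mathbb R^n$ by rounding to the nearest grid point, and mollify at radius below $1/2$.

Let $\mathcal C(\hat{\mathbf u})$ be the set of $q$ for which $(q,\hat{\mathbf u})$ is a candidate. It is closed, being a finite union of polyhedral cones. It is preserved by raising $q(\hat{\mathbf u})$ and by applying a nondecreasing function to all entries.

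## 3 Weighted QMIX Operator

The weighted projection $\Pi_wQ$ is the set of candidates minimising

$$L_w(q,\hat{\mathbf u})=\sum_{\mathbf u}w(\mathbf u)\,(Q(\mathbf u)-q(\mathbf u))^2 .$$

The weights are positive. They may depend on $Q$ and on the candidate being scored, as in the proof of Theorem 2 of [2]. A weighting is *fixed* if it depends only on $Q$.

The Idealised Central Weighting of [2] equals 1 at the optimal action and $\alpha$ elsewhere. The Optimistic Weighting equals 1 where $q(\mathbf u)<Q(\mathbf u)$ and $\alpha$ elsewhere.

### 3.1 Properties of $\Pi_w$

$$
Q=\begin{array}{|c|c|c|c|}\hline -1&11&10&10\\\hline 10&0&0&0\\\hline 10&0&0&0\\\hline 10&0&0&0\\\hline\end{array}
\qquad
\tilde q=\begin{array}{|c|c|c|c|}\hline 11&11&10&10\\\hline 10&0&0&0\\\hline 10&0&0&0\\\hline 10&0&0&0\\\hline\end{array}
$$

*Table 1: A game (Left) and a monotonic fit whose greedy action is the game's worst action, $(1,1)$ (Right).*

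**Favouring better actions can select the worst one.** In Table 1, suppose all weights are at least $\omega>0$, and that $w(1,1)=\omega$ when $\tilde q$ is scored. This holds for both weightings of [2] with any $\alpha\in(0,1]$. It also holds for every fixed weighting that is nondecreasing in $Q(\mathbf u)$.

The loss of $\tilde q$ is $144\omega$. If a candidate has $\hat u_1=x\ne1$, then $q(x,y)\ge q(1,y)$ for $y=2,3,4$. The targets in each of these three disjoint pairs differ by at least 10 in the opposite direction. The loss is therefore at least $3\cdot(10^2/2)\,\omega=150\omega$. The same argument applies to agent 2. Hence every member of $\Pi_wQ$ has greedy action $(1,1)$, and Theorems 1 and 2 and Corollary 1 of [2] are false as stated.

**A maximiser cannot always be raised.** The proof of Proposition 1 in [2] assumes that raising any maximal entry keeps a function in $\mathcal Q^{mix}$. However, raising $\tilde q(1,2)$ alone makes agent 2 prefer action 2 to action 1 in the first row, and the reverse in the second. Raising the greedy entry is always safe, which is why we track it.

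**With ties, inclusion is the right goal.** No monotonic $2\times2$ matrix has exactly its diagonal as its set of maximisers. We therefore seek $\arg\max q\subseteq\arg\max Q$, which is equality when the optimum is unique.

## 4 Contender-Weighted QMIX Operator

The example shows that a weighting must protect the optimum from the actions that could be ranked above it. We give two ways of doing so. All proofs are in Appendix B.

### 4.1 Weightings

Throughout, let $\alpha\in(0,1)$ and

$$\beta=\frac{\alpha}{1-\alpha},\qquad p=\max\Big\{\frac12,\Big(1-\frac1m\Big)^n\Big\},\qquad K=m^n\,p(1-p).$$

**Contender Weighting.** Call $\mathbf u$ a *contender* if $\max\{Q(\mathbf u),q(\mathbf u)\}>Q(\hat{\mathbf u})$, and set

$$w(\mathbf u)=\begin{cases}1&\mathbf u\text{ is a contender}\\ \alpha&\text{otherwise.}\end{cases}\tag{2}$$

Each weight uses two evaluations of $Q$ and one of $q$. No maximisation of $Q$ is involved.

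**Theorem 1.** *Let $w$ be the Contender Weighting. For any $Q$, the set $\Pi_wQ$ is nonempty, and the following hold.*

*(a) Every $(q,\hat{\mathbf u})\in\Pi_wQ$ satisfies $M-Q(\hat{\mathbf u})\le\rho\sqrt{2\beta K}$.*

*(b) If*

$$\beta\rho^2K<\Big(1-\frac1m\Big)\Delta^2,\tag{3}$$

*then $\Pi_wQ$ is exactly the set of minimisers of $\|Q-q\|^2$ among candidates with an optimal greedy action. Each of them has $\arg\max q\subseteq\arg\max Q$ and $\max q=\max Q$.*

To compare with (1), note that $p(1-p)\le\frac14$, $p\le1-\frac1m$ and $1-p\le\frac nm$. So (3) holds whenever

$$\beta\rho^2m^n<\max\{2,m/n\}\,\Delta^2 .$$

Any $\alpha$ satisfying (1) is below $1/4$, so it has $\beta<4\alpha/3$ and satisfies (3). Part (a) lets one value of $\alpha$ serve all $Q$ of bounded range, however small their gaps.

The proof repairs an incorrect candidate by moving an optimal action to the top of each agent's order. This adds at most $\rho^2K$ to the unweighted error. When few actions are ranked above the optimum, the guaranteed penalty from contenders is smaller, but we show that the repair is cheaper in nearly the same proportion.

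**Deviation Weighting.** The second weighting is fixed. Choose a nonempty product set $G=\prod_aG_a\subseteq\arg\max Q$ that is maximal under inclusion. For each agent $a$ and each $x\notin G_a$, let $\mathbf v^{a,x}$ minimise $Q$ over the joint actions with $u_a=x$ and $u_{a'}\in G_{a'}$ for all $a'\ne a$. A *Deviation Weighting* equals 1 on $G$ and on the actions $\mathbf v^{a,x}$, and takes any fixed values in $(0,\alpha]$ elsewhere. For a unique optimum, full weight goes to that action and its $n(m-1)$ unilateral deviations.

**Theorem 2.** *Let $w$ be a Deviation Weighting with $2\alpha\rho^2m^n<\Delta^2$. Then $\Pi_wQ$ is nonempty, and each member has $\hat{\mathbf u}\in G$, $\arg\max q\subseteq\arg\max Q$ and $\max q=\max Q$.*

When the optimum is unique, such weights can be computed without locating it. Let $\bar Q(\mathbf u)$ be the largest value of $Q$ on $\mathbf u$ and its unilateral deviations, and take

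$$w(\mathbf u)\propto\exp(\lambda\bar Q(\mathbf u)),\qquad\lambda>0.\tag{4}$$

Here $\bar Q=M$ on the optimum and its deviations, and $\bar Q\le M-\Delta$ elsewhere. Rescaling the weights does not affect the projection, so Theorem 2 applies once $e^{\lambda\Delta}>2\rho^2m^n/\Delta^2$. In contrast, the weights $\exp(\lambda Q(\mathbf u))$ fail on Table 1 for every $\lambda>0$.

### 4.2 Coupled Operators

Following [2], we maintain an unrestricted critic $\hat Q_t$ and bootstrap from the greedy action of its projection:

$$(q_t(s,\cdot),\pi_t(s))\in\Pi_w\hat Q_t(s,\cdot),\qquad \hat Q_{t+1}(s,\mathbf u)=\mathbb E\big[r+\gamma\hat Q_t(s',\pi_t(s'))\big].\tag{5}$$

The entries of $\hat Q_0$ lie in $[r_{\min},r_{\max}]/(1-\gamma)$. Intermediate critics can have arbitrarily small gaps, so exact recovery alone does not control this iteration. Theorem 1(a) does.

Let $V^*(s)=\max_{\mathbf u}Q^*(s,\mathbf u)$. Let $\Delta^*$ be the smallest positive value of $V^*(s)-Q^*(s,\mathbf u)$, or $\infty$ if there is none.

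**Corollary 1.** *With the Contender Weighting, every sequence (5) satisfies*

$$V^*(s)-Q^*(s,\pi_t(s))\le\frac{D\sqrt{2\beta K}}{1-\gamma}+2\gamma^tD\qquad\text{for all }s,t.$$

*If $2\beta D^2K<(1-\gamma)^2(\Delta^*)^2$, then $\pi_t$ is optimal for all sufficiently large $t$, and $\|\hat Q_t-Q^*\|_\infty$ eventually shrinks by a factor $\gamma$ at each step. Moreover, $Q^*$ is the unique critic fixed by (5).*

## 5 Lower Bounds

### 5.1 Necessity of small weights

The next result covers every weighting, including those that know the optimum and depend on the candidate. Let $c_m=\max\{\frac14,\,1-3m^{-1/3}\}$. Label one action of each agent $0$, and write $\mathbf 0=(0,\dots,0)$.

**Theorem 3.** *For all $n,m\ge2$ there is a function $g:U^n\to\{0,1\}$ with $g(\mathbf 0)=1$ and the following property. For all $\rho,\Delta>0$, the function*

$$Q(\mathbf u)=\rho\,g(\mathbf u)+\Delta\,\mathbb 1[\mathbf u=\mathbf 0]$$

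*has gap $\Delta$ and spread $\rho$. If $w$ takes values in $[\alpha,1]$ and $c_m\alpha\rho^2K>\Delta^2$, then no member of $\Pi_wQ$ has an optimal greedy action.*

In particular, no positive lower bound on the weights allows exact recovery for all gaps at once.

Let $\alpha^*$ be the supremum of those $\alpha$ for which some weighting with values in $[\alpha,1]$ succeeds on every $Q$ of gap $\Delta$ and spread $\rho$. Success means that $\Pi_wQ$ is nonempty and all its greedy actions are optimal.

**Corollary 2.** *For all $n,m\ge2$ and $0<\Delta\le\rho$,*

$$\frac{m-1}{m+1}\cdot\frac{\Delta^2}{\rho^2K}\ \le\ \alpha^*\ \le\ \frac1{c_m}\cdot\frac{\Delta^2}{\rho^2K}.$$

Both prefactors lie in $[\frac13,4]$ and tend to 1 as $m\to\infty$. For $n\ge m$ we have $K=m^n/4$, so the fixed weights of Theorem 2 are also optimal up to a constant in that regime.

### 5.2 Necessity of the discount dependence

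The condition in Corollary 1 contains a factor $(1-\gamma)^2$ in addition to the one inside $D^2$. It cannot be removed.

**Corollary 3.** *For all $n,m\ge2$, $\gamma\in(0,1)$ and $0<\Delta^*\le D/2$, there is a three-state problem with these parameters, and an initial critic, with the following property. If $w$ takes values in $[\alpha,1]$ and $\alpha D^2K>16(1-\gamma)^2(\Delta^*)^2$, then no sequence (5) converges to $Q^*$.*

### 5.3 Limitations

Our results concern exact tabular minimisation. They give no guarantee for gradient descent, sampled data or partial observability, and we report no experiments.

Theorem 1 evaluates the weights at the candidate being scored. It does not apply if they are frozen at a previous fit: at a correct solution they all equal $\alpha$, so refitting would give unweighted QMIX. Theorem 2 has no such restriction. However, its threshold is smaller by a factor of order $m/n$ when $m\gg n$, and the local rule (4) can use weights far below that threshold.

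## 6 Conclusions and Future Work

A positive weighting can make the monotonic projection recover an optimal joint action, provided it also controls the actions competing with the optimum. We gave two such weightings and determined how unequal the weights of any successful scheme must be. We also proved convergence of the coupled updates under a condition of optimal order. It remains open whether fixed weights can attain the threshold of Corollary 2 when $m\gg n$, and whether either weighting helps in deep RL.

## Broader Impact

This work is theoretical. It shows that a published optimality guarantee for cooperative MARL should not be relied on in its original form. Our replacement guarantees hold in an idealised model and do not certify deployed systems.

## Appendix A: Related Work

QPLEX [9] enlarges the function class, whereas we keep $\mathcal Q^{mix}$. ReMIX [6] derives weights from a relaxation of a regret objective. POW [5] learns a set of potentially optimal actions and proves recovery with zero weight outside it. GVR [4] reshapes the targets of inferior actions, and shows that the weight its scheme needs on superior actions grows exponentially with $n$. Liu et al. [7] observe that (1) is impractically small. Theorem 3 shows that exponential dependence is unavoidable for every weighting of the projection.

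**Relationship to CW-QMIX and QTRAN.** The deep RL algorithm CW-QMIX [2] gives full weight to $\hat{\mathbf u}$ and to actions with $Q(\mathbf u)>Q(\hat{\mathbf u})$. It was introduced as an approximation, without a guarantee. Our rule (2) modifies it by replacing the test $\mathbf u=\hat{\mathbf u}$ with $q(\mathbf u)>Q(\hat{\mathbf u})$. This can charge all the actions ranked above the optimum, which is how we reach the sharp constant. Treating the greedy action specially goes back to QTRAN [8]. The unilateral deviations in (4) are those evaluated by COMA's counterfactual baseline [10].

**Relationship to stable points.** Tao et al. [3] freeze the weights at the current greedy action and refit. They exhibit a game whose optimum is unstable under CW-QMIX for every $\alpha$. CW-QMIX frozen at the optimum is the Idealised Central Weighting, so credit for the failure of that weighting belongs to them. Section 3.1 also covers the Optimistic Weighting and all fixed weightings nondecreasing in $Q$, and forces the worst action.

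They also ask that the optimum be the only stable point and be returned by every refit from it. They regard this as very hard to achieve with a single factorisation, and use several rounds with modified targets. For a unique optimum, exact projection and uniform visitation, the weights (4) meet the requirement in one round.

**Standard tools.** Theorem 1(b) is an exact penalty statement. Proposition 2 uses the usual level set argument from isotonic regression. The covariance step in Theorem 3 is a special case of the Harris inequality. Corollary 1 uses standard error propagation for approximate value iteration [11]. We prove each in the form needed.

## Appendix B: Proof of Theorems

Write $p_j=(1-1/m)^j$. For $j\le n$ we have $p_j(1-p_j)\le p(1-p)$, because either $p=\frac12$ or $p_j\ge p\ge\frac12$.

**Proposition 1.** *Let $\mathbf u,\mathbf v_1,\dots,\mathbf v_h$ be distinct, with $h\ge1$, and let $d\ge0$. Suppose $q(\mathbf v_i)\ge q(\mathbf u)$ and $Q(\mathbf v_i)\le Q(\mathbf u)-d$ for all $i$. Then the squared errors at these $h+1$ actions sum to at least $d^2h/(h+1)$. The same holds if $q(\mathbf v_i)\le q(\mathbf u)$ and $Q(\mathbf v_i)\ge Q(\mathbf u)+d$ for all $i$.*

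*Proof.* Put $e=Q(\mathbf u)-q(\mathbf u)$ and $e_i=q(\mathbf v_i)-Q(\mathbf v_i)$. Then $e+e_i\ge d$ for each $i$. Averaging and applying Cauchy–Schwarz gives

$$d^2\le\Big(e+\frac1h\sum_ie_i\Big)^2\le\Big(1+\frac1h\Big)\Big(e^2+\sum_ie_i^2\Big).$$

For the second statement, negate $q$ and $Q$. ∎

**Proposition 2.** *Let $w$ be fixed and positive, let $\mathbf z$ be optimal, and let $q$ minimise $L_w(\cdot,\mathbf z)$ over $\mathcal C(\mathbf z)$. Then $\max q=M$ and $\arg\max q\subseteq\arg\max Q$.*

*Proof.* All three modifications below stay in $\mathcal C(\mathbf z)$. Replacing $q$ by $\min\{q,M\}$ strictly lowers the loss unless $q\le M$. Raising $q(\mathbf z)$ to $M$ then strictly lowers it unless $q(\mathbf z)=M$. Hence $\max q=M$.

Let $A=\arg\max q$. For small $\eta>0$, replacing $q$ by $\min\{q,M-\eta\}$ changes the loss by

$$-2\eta\sum_{\mathbf u\in A}w(\mathbf u)(M-Q(\mathbf u))+\eta^2\sum_{\mathbf u\in A}w(\mathbf u).$$

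This is negative for small $\eta$ unless $Q=M$ throughout $A$. ∎

**Proposition 3.** *Let $q$ be nondecreasing in a product order $\succeq$ with top $\hat{\mathbf u}$. Let $\mathbf z\ne\hat{\mathbf u}$ be optimal, and let $b=|\{\mathbf u:\mathbf u\succeq\mathbf z\}|$. Then there is $q'\in\mathcal C(\mathbf z)$ with $q'\le M$ and*

$$\|Q-q'\|^2-\|Q-q\|^2\le\rho^2K\,\min\Big\{1,\frac{1-1/b}{1-1/m}\Big\}.$$

*Proof.* Shift $Q$ and $q$ so that $\min Q=0$. Then $Q(\mathbf u)\in[0,\rho]$ for $\mathbf u\ne\mathbf z$, and $M\ge\rho$. Let $\bar q$ be $q$ clipped to $[0,\rho]$. Clipping preserves monotonicity and does not increase the error at any $\mathbf u\ne\mathbf z$.

Let $J=\{a:z_a\ne\hat u_a\}$ and $j=|J|\ge1$. For $a\in J$ let $k_a=|\{x:x\succeq_az_a\}|\ge2$, so that $b=\prod_{a\in J}k_a$. Define

$$X=\{\mathbf u:u_a=z_a\text{ for some }a\in J\},\qquad T=\{\mathbf u:u_a\succeq_az_a\text{ for some }a\in J\}.$$

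Then $X\subseteq T$ and $|X|=N(1-p_j)$.

*Construction.* Obtain $\succeq'_a$ from $\succeq_a$ by moving $z_a$ to the top. Let $\mathbf u\wedge\mathbf z$ be the coordinatewise minimum in the old orders. For a parameter $c\in[\frac12,1]$, set

$$\chi(\mathbf u)=\bar q(\mathbf u\wedge\mathbf z),\qquad \psi(\mathbf u)=\begin{cases}c\rho&\mathbf u\in X\\ \min\{\bar q(\mathbf u),c\rho\}&\mathbf u\notin X.\end{cases}$$

Both functions are nondecreasing in $\succeq'$:

- For $\chi$, the map $x\mapsto x\wedge z_a$ is order preserving from $\succeq'_a$ to $\succeq_a$.
- For $\psi$, the set $X$ is upward closed in $\succeq'$, the function is maximal on $X$, and the two product orders agree outside $X$.

Put $q'(\mathbf z)=M$, and $q'=\max\{\chi,\psi\}$ elsewhere. Then $q'\in\mathcal C(\mathbf z)$ and $q'\le M$.

*Change in error.* We have $\chi\le\bar q$ everywhere. Outside $T$ we have $\mathbf u\wedge\mathbf z=\mathbf u$, so $q'=\bar q$ there. The remaining cases are:

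- on $T\setminus X$, either $q'=\bar q$ or $c\rho\le q'\le\bar q$;
- on $X\setminus\{\mathbf z\}$, either $q'=c\rho$ or $c\rho\le q'\le\bar q$;
- at $\mathbf z$, the new error is zero.

Suppose $c\rho\le q'(\mathbf u)\le\bar q(\mathbf u)$. If $Q(\mathbf u)\le q'(\mathbf u)$, the error has not increased. Otherwise the new absolute error is at most $(1-c)\rho$. If instead $q'(\mathbf u)=c\rho$, the absolute error is at most $c\rho$, since $c\ge\frac12$. Summing gives

$$\|Q-q'\|^2-\|Q-q\|^2\le\rho^2F(c),\qquad F(c)=|X|c^2+|T\setminus X|(1-c)^2 .$$

*Case $b\ge m$.* Take $c=p$. As $|T\setminus X|\le Np_j$,

$$F(p)\le N\big[(1-p_j)p^2+p_j(1-p)^2\big].$$

If $p=\frac12$, the bracket equals $\frac14$. Otherwise it is decreasing in $p_j$, and $p_j\ge p$, so it is at most $(1-p)p^2+p(1-p)^2=p(1-p)$. In both cases $F(p)\le K$.

*Case $b<m$.* Let $k=\max_{a\in J}k_a$ and take $c=1-1/k$. The function $x\mapsto1-(1-x)^j$ is concave on $[0,1]$ and vanishes at 0. Therefore

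$$|T|\le N\big(1-(1-k/m)^j\big)\le k|X|,$$

which gives $F(c)\le|X|\big(c^2+(k-1)/k^2\big)=|X|(1-1/k)$. Since $b\ge2^{j-1}k\ge jk$, Bernoulli's inequality yields

$$1-\frac1k\le1-\frac jb\le\Big(1-\frac1b\Big)^j\le\Big(1-\frac1b\Big)\Big(1-\frac1m\Big)^{j-1}.$$

Hence

$$F(c)\le Np_j(1-p_j)\,\frac{1-1/b}{1-1/m}\le K\,\frac{1-1/b}{1-1/m}.\qquad∎$$

### Proof of Theorem 1

Fix $\hat{\mathbf u}$. For each $\mathbf u$, the set of $q$ for which $\mathbf u$ is a contender is open. Thus $L_w(\cdot,\hat{\mathbf u})$ is lower semicontinuous. It is at least $\alpha\|Q-q\|^2$, so it attains its minimum on the closed set $\mathcal C(\hat{\mathbf u})$. There are finitely many $\hat{\mathbf u}$, so $\Pi_wQ\ne\emptyset$. This also holds for constant $Q$, where every greedy action is optimal.

Let $(q,\hat{\mathbf u})\in\Pi_wQ$, and suppose $d=M-Q(\hat{\mathbf u})>0$. Write

$$L_w(q,\hat{\mathbf u})=\alpha\|Q-q\|^2+(1-\alpha)E,$$

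where $E$ is the total squared error on contenders. Fix orders for this candidate, and choose $\mathbf z$ to be $\succeq$-maximal among the optimal actions. Of the $b\ge2$ actions $\mathbf u\succeq\mathbf z$, all but $\mathbf z$ have $Q(\mathbf u)\le M-\Delta$. We claim that

$$E\ge\max\Big\{\frac{d^2}2,\ \Big(1-\frac1b\Big)\Delta^2\Big\}.\tag{6}$$

The action $\mathbf z$ is a contender. If $q(\mathbf z)\le Q(\hat{\mathbf u})$, it alone contributes at least $d^2\ge\Delta^2$. Otherwise every $\mathbf u\succeq\mathbf z$ is a contender, including $\hat{\mathbf u}$. Applying Proposition 1 first to the pair $\mathbf z,\hat{\mathbf u}$ and then to all $b$ actions gives (6).

Take $q'$ from Proposition 3. The candidate $(q',\mathbf z)$ has no contenders, so its loss is $\alpha\|Q-q'\|^2$. Minimality of $(q,\hat{\mathbf u})$ implies

$$E\le\beta\rho^2K\,\min\Big\{1,\frac{1-1/b}{1-1/m}\Big\}.\tag{7}$$

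Comparing the first terms of (6) and (7) gives $d^2\le2\beta\rho^2K$, which is (a). Comparing the second terms gives $(1-1/m)\Delta^2\le\beta\rho^2K$, contradicting (3). So under (3), every member of $\Pi_wQ$ has an optimal greedy action.

Let $\sigma$ be the minimum of $\|Q-q\|^2$ over candidates with an optimal greedy action. It is attained by closedness. All such candidates satisfy $L_w\ge\alpha\|Q-q\|^2\ge\alpha\sigma$. One attaining $\sigma$ has $q\le M$ by Proposition 2 with unit weights. It therefore has no contenders, and its loss is exactly $\alpha\sigma$. The two sets of minimisers thus coincide, and Proposition 2 gives the rest of (b). ∎

### Proof of Theorem 2

The loss is continuous and coercive, so minimisers exist. Maximality of $G$ gives $Q(\mathbf v^{a,x})\le M-\Delta$, since otherwise $x$ could be added to $G_a$. Define

$$q^\circ(\mathbf u)=\begin{cases}M&\mathbf u\in G\\ Q(\mathbf v^{a,u_a})&a\text{ is the only agent with }u_a\notin G_a\\ \min Q&\text{otherwise.}\end{cases}$$

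Order the actions of agent $a$ with $G_a$ at the top, followed by the other actions $x$ in decreasing order of $Q(\mathbf v^{a,x})$. To check that $q^\circ$ is monotonic in agent $a$'s action, fix the other agents' actions:

- If all of them lie in their sets $G_{a'}$, the values are $M$ on $G_a$, followed by the sorted values $Q(\mathbf v^{a,x})$.
- If exactly one lies outside its set, the values are constant on $G_a$ and equal to $\min Q$ elsewhere.
- If at least two lie outside their sets, all values equal $\min Q$.

The function $q^\circ$ is exact on $G$ and at each $\mathbf v^{a,x}$. Elsewhere $\min Q\le q^\circ\le Q\le\min Q+\rho$. Its loss is therefore at most $\alpha N\rho^2<\Delta^2/2$.

Now suppose a candidate has $\hat u_a=x\notin G_a$. Replace coordinate $a$ of $\mathbf v^{a,x}$ by an element of $G_a$, obtaining $\mathbf u\in G$. Then $q(\mathbf v^{a,x})\ge q(\mathbf u)$, and both actions have weight 1. By Proposition 1 the loss is at least $\Delta^2/2$. Every minimiser therefore has $\hat{\mathbf u}\in G$, and Proposition 2 completes the proof. ∎

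### Proof of Theorem 3

We construct a nonconstant $g:U^n\to\{0,1\}$ with $g(\mathbf 0)=1$ and $g\in\mathcal C(\mathbf y)$ for some $\mathbf y\ne\mathbf 0$, such that

$$\sum_{\mathbf u\ne\mathbf 0}(g(\mathbf u)-q(\mathbf u))^2\ge c_mK\qquad\text{for all }q\in\mathcal C(\mathbf 0).\tag{8}$$

This suffices. Since $g(\mathbf y)=1$ and $g$ also takes the value 0, the function $Q$ has unique optimum $\mathbf 0$, gap $\Delta$ and spread $\rho$. The candidate $(\rho g,\mathbf y)$ has loss at most $\Delta^2$. By (8) applied to $q/\rho$, every candidate $(q,\mathbf 0)$ has loss at least $\alpha\rho^2c_mK>\Delta^2$.

Both constructions use the fact that, for $q\in\mathcal C(\mathbf 0)$, changing a coordinate to $0$ cannot decrease $q$.

*First construction.* Let $j$ be the largest element of $\{1,\dots,n-1\}$ with $p_j\ge\frac12$. It exists because $p_1\ge\frac12$. Set $g(\mathbf u)=1$ exactly when $u_n=0$ or $u_1,\dots,u_j$ are all nonzero. This is monotonic when agents $1,\dots,j$ rank $0$ last and agent $n$ ranks it first.

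Fix $u_{j+1},\dots,u_n$ with $u_n\ne0$. On the resulting copy of $U^j$, the function $g$ is the indicator of $I=(U\setminus\{0\})^j$. Draw a uniform point of $I$ and change each coordinate to $0$ independently with probability $1/m$. The result is uniform on $U^j$, and $q$ has not decreased. So under the uniform distribution on this slice, $\mathbb E[q\mid I]\le\mathbb E[q]$, which means $\operatorname{Cov}(q,g)\le0$. Hence

$$\mathbb E(g-q)^2\ge\operatorname{Var}(g-q)\ge\operatorname{Var}(g)=p_j(1-p_j).$$

These slices avoid $\mathbf 0$ and contain $(1-1/m)N$ points. The sum in (8) is therefore at least $(1-1/m)Np_j(1-p_j)$.

Our choice of $j$ gives $p_{j+1}\le p\le p_j$. Also $1-p_j=\frac1m\sum_{i=0}^{j-1}p_i$ with $p_i$ decreasing, so $1-p_{j+1}\le\frac{j+1}j(1-p_j)$. Thus $p(1-p)\le\frac{j+1}jp_j(1-p_j)$, and the sum is at least

$$\Big(1-\frac1m\Big)\Big(1-\frac1{j+1}\Big)K\ \ge\ \frac K4.\tag{9}$$

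Either $j+1=n$, or $p_{j+1}<\frac12$ and so $j+1>m/2$ by Bernoulli's inequality. If $n>m^{1/3}$, the left side of (9) is therefore at least

$$\Big(1-\frac1m-\max\Big\{\frac1n,\frac2m\Big\}\Big)K\ge(1-3m^{-1/3})K.$$

This proves (8) unless $n\le m^{1/3}$ and $c_m>\frac14$.

*Second construction.* In the remaining case $m>64$. Let $h+1=\lceil m^{1/3}\rceil\le2m^{1/3}$. Split the nonzero actions into a set $H$ of size $h$ and a nonempty set $H'$ of size $m-h-1$. Set $g(\mathbf u)=1$ exactly when $\mathbf u=\mathbf 0$ or some coordinate lies in $H$. This is monotonic when each agent ranks $H$ above $0$ and $0$ above $H'$.

Choose an agent $a$, fix the other coordinates in $H'$, and let $u_a$ range over $H\cup\{0\}$. On these $h+1$ points, $g$ is 0 at $u_a=0$ and 1 elsewhere, while $q$ is largest at $u_a=0$. Proposition 1 bounds the squared error below by $h/(h+1)$.

These groups avoid $\mathbf 0$. They are disjoint, because $a$ is the only coordinate outside $H'$. The sum in (8) is therefore at least

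$$n(m-h-1)^{n-1}\frac h{h+1}\ \ge\ nm^{n-1}\Big(1-\frac{n(h+1)}m-\frac1{h+1}\Big)\ \ge\ nm^{n-1}(1-3m^{-1/3}).$$

Finally, $K\le N(1-p)\le nm^{n-1}$, which proves (8). ∎

### Proof of Corollary 1

All entries of $\hat Q_t$ remain in $[r_{\min},r_{\max}]/(1-\gamma)$, so every spread is at most $D$. Put $\varepsilon=D\sqrt{2\beta K}$. Theorem 1(a) gives $\hat Q_t(s,\pi_t(s))\ge\max\hat Q_t(s,\cdot)-\varepsilon$. With $\mathcal T^*$ the Bellman optimality operator, it follows that

$$\mathcal T^*\hat Q_t-\gamma\varepsilon\le\hat Q_{t+1}\le\mathcal T^*\hat Q_t .$$

The operator $\mathcal T^*$ is monotone, fixes $Q^*$, and satisfies $\mathcal T^*(Q+c)=\mathcal T^*Q+\gamma c$ for constants $c$. By induction,

$$-\gamma^tD-\frac{\gamma\varepsilon}{1-\gamma}\le\hat Q_t-Q^*\le\gamma^tD .$$

Consequently,

$$Q^*(s,\pi_t(s))\ge\max\hat Q_t(s,\cdot)-\varepsilon-\gamma^tD\ge V^*(s)-\frac{\varepsilon}{1-\gamma}-2\gamma^tD,$$

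which is the first claim.

The condition on $\beta$ says that $\varepsilon/(1-\gamma)<\Delta^*$. Once $2\gamma^tD<\Delta^*-\varepsilon/(1-\gamma)$, the policy $\pi_t$ is optimal in every state. From then on,

$$(\hat Q_{t+1}-Q^*)(s,\mathbf u)=\gamma\,\mathbb E\big[(\hat Q_t-Q^*)(s',\pi_t(s'))\big],$$

which gives the contraction.

A critic fixed by (5) is the action value function of its policy, so its entries lie in the allowed interval. The constant sequence starting from it must converge to $Q^*$, so it equals $Q^*$. Conversely, the projection of $Q^*$ has optimal greedy actions because $\varepsilon<\Delta^*$. Hence $Q^*$ is fixed. ∎

### Proof of Corollary 2

The upper bound is Theorem 3. For the lower bound, let $\theta=(1-1/m)\Delta^2/(\rho^2K)$. Theorem 1(b) gives $\alpha^*\ge\theta/(1+\theta)$. Since $K\ge Np_1(1-p_1)\ge m-1$ and $\Delta\le\rho$, we have $\theta\le1/m$. Therefore

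$$\alpha^*\ge\frac{\theta}{1+1/m}=\frac{m-1}{m+1}\cdot\frac{\Delta^2}{\rho^2K}.\qquad∎$$

### Proof of Corollary 3

Put $\Delta=\Delta^*$ and $\rho=D-\Delta\ge D/2$, and take $g$ from Theorem 3. There are two absorbing states, with constant rewards $0$ and $(1-\gamma)\rho$. In the third state $s_0$:

- the action $\mathbf 0$ earns $(1-\gamma)D$ and stays in $s_0$;
- any other action $\mathbf u$ earns $(1-\gamma)\rho\,g(\mathbf u)$ and moves to the absorbing state with that same reward.

Then $Q^*(s_0,\mathbf u)=\rho g(\mathbf u)+\Delta\mathbb 1[\mathbf u=\mathbf 0]$, so the problem has the required $D$ and $\Delta^*$.

Let $\hat Q_0$ equal $Q^*$ except that $\hat Q_0(s_0,\mathbf 0)=\rho$. Only the entry $x_t=\hat Q_t(s_0,\mathbf 0)$ changes under (5). Since $c_m\ge\frac14$ and $\rho\ge D/2$, the hypothesis implies $c_m\alpha\rho^2K>(1-\gamma)^2\Delta^2$.

Suppose $x_t\le\rho+(1-\gamma)\Delta$. We claim that $\hat Q_t(s_0,\pi_t(s_0))\le\rho$. This is immediate if $x_t\le\rho$. Otherwise Theorem 3, applied with gap $x_t-\rho$, shows that $\pi_t(s_0)\ne\mathbf 0$, and the claim follows. Hence

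$$x_{t+1}\le(1-\gamma)D+\gamma\rho=\rho+(1-\gamma)\Delta .$$

By induction, $x_t\le Q^*(s_0,\mathbf 0)-\gamma\Delta$ for all $t$. ∎
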